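# Gauss-Newton-based BFGS method with filter can wander between nondegenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the iterates of the Gauss-Newton-based BFGS method with filter of Krejić, Lužanin and Stojkovska must settle at one solution when the residual tends to zero. For suitably chosen initial points and matrices they need not, even under the assumptions of the convergence theorem stated for the method. We work with Morse functions whose values and gradient norms are coercive. For a generic such function with more than one critical point, the failure occurs for all sufficiently small filter margins $\gamma$. For every $\gamma\in(0,1)$ and every dimension $n\ge2$, it occurs among the four global minimizers of a suitable polynomial. For $n=1$ it is possible exactly when $\gamma\le1/2$. One additional filter component rules it out. The same technique shows that the classical BFGS method with exact global line search, suitably initialized, circulates forever among the six nondegenerate global minimizers of an explicit polynomial in three variables.

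**Key words.** BFGS method, filter methods, convergence of iterates, capture theorem

**AMS subject classification.** 65H10, 90C53

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f\in C^3(\mathbb R^n)$, and with its optimality system

$$g(x):=\nabla f(x)=0.\tag{2}$$

Methods of BFGS type take steps $s_k=x_{k+1}-x_k$ and revise a positive definite matrix by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{3}$$

In the classical method $y_k=g(x_{k+1})-g(x_k)$. Li and Fukushima [11] chose $y_k$ so that $B_k$ models the square of the Hessian. Krejić, Lužanin and Stojkovska [10] combined that method with a variant of the multidimensional filter of Gould, Leyffer and Toint [8].

Theorem 3.3 of [10] asserts that the iterates converge to the unique solution of (2) if, essentially, $\nabla g$ is bounded and uniformly nonsingular near a level set of $\|g\|$. That set may have several components, so uniqueness cannot be expected. Indeed, the experiments in [10] show the filter changing which solution is found. The natural question is whether the iterates at least converge to *one* of the solutions. Can the filter keep moving them from one solution to another while the residual tends to zero?

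Earlier results do not decide this. The capture theorem [2, Section 1.2] assumes that steps are bounded by a multiple of the gradient norm. The convergence theorem for analytic functions in [1] needs a strong descent condition, usually obtained from an angle condition. In the counterexamples for the classical BFGS method due to Powell [14], Dai [4, 5], Mascarenhas [12, 13] and Diao [6], the gradients stay away from zero. Nonconvergent iterates with stationary limit points are known for other descent methods [1, 3], but there the limit points are not isolated.

We show that finitely many nondegenerate solutions are enough. We consider Morse functions with $f$ and $\|g\|$ coercive.

- For a generic such $f$, the iterates are sure to settle for every margin only if (2) has just one solution (Corollary 3.5).
- For $n\ge2$ no margin is safe, and the limit points can all be global minimizers (Theorem 3.6).
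- For $n=1$ the safe margins are exactly $\gamma>1/2$ (Theorem 3.7).
- Recording the step length in the filter makes every margin safe (Theorem 3.8).

The failure also occurs on a test problem of [10], with the margin used there (Theorem 4.1). It extends to the classical BFGS method with exact global line search (Theorem 4.2).

The idea of a self-similar trajectory comes from [4, 12, 14], where an objective is fitted to an exact trajectory. Our self-similar sequences solve only a limiting form of the iteration. We turn them into exact runs on a given function by reversing the iteration. The initial point and matrix are produced by this construction, and only in Theorem 3.7 is $B_0$ the identity. We do not claim that such initial data have positive measure.

Section 2 recalls the algorithm. Section 3 contains the general results, and Section 4 treats three explicit problems.

## 2 Algorithm

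Fix a partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$. For $v\in\mathbb R^n$ put $\phi_j(v)=\|v_{I_j}\|$ and $\phi=(\phi_1,\dots,\phi_m)$, so that $\|\phi(v)\|=\|v\|$. Norms are Euclidean, and $g_k=g(x_k)$. The method of [10] is as follows.

**ALGORITHM GNbBFGSf.**

**Step 0.** The data are $x_0$, a symmetric positive definite $B_0$, numbers $r,\gamma\in(0,1)$ and $\sigma_1,\sigma_2,\lambda_{-1}>0$, and a positive summable sequence $\{\varepsilon_k\}$. The filter $\mathcal F$ is initially $\varnothing$ or $\{\phi(g_0)\}$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise compute

$$q_k=\lambda_{k-1}^{-1}\big(g(x_k+\lambda_{k-1}g_k)-g_k\big),\qquad p_k=-B_k^{-1}q_k.\tag{4}$$

**Step 2.** Let $\lambda_k$ be the first $\lambda\in\{1,r,r^2,\dots\}$ for which $g^+=g(x_k+\lambda p_k)$ satisfies

$$\|g^+\|^2\le(1+\varepsilon_k)\|g_k\|^2-\sigma_1\|\lambda g_k\|^2-\sigma_2\|\lambda p_k\|^2,\tag{5}$$

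or for which $\psi^+=\phi(g^+)$ satisfies

$$\forall\psi\in\mathcal F\ \ \exists j:\quad\psi_j^+<\psi_j-\gamma\max\{\|\psi\|,\|\psi^+\|\}.\tag{6}$$

If (5) fails for this $\lambda$, delete from $\mathcal F$ all entries that are componentwise $\ge\psi^+$ and insert $\psi^+$. Set $x_{k+1}=x_k+\lambda_kp_k$.

**Step 3.** Compute

$$y_k=g(x_k+g_{k+1}-g_k)-g_k.\tag{7}$$

Apply (3) if $y_k^Ts_k>0$, and keep $B_{k+1}=B_k$ otherwise. Increase $k$ and return to Step 1.

From now on the partition, the choice of initial filter and all parameters except $\gamma$ are arbitrary but fixed.

Assumption A0 of [10] says that the inserted entries have norms at most some constant $C$. Assumptions A1–A3 say that $\nabla g$ is continuous, symmetric, bounded and uniformly nonsingular on an open set $\Omega_1$ containing

$$\Omega=\{x:\|g(x)\|\le e^{\varepsilon/2}\max\{C,\|g_0\|\}\},\qquad\varepsilon>\textstyle\sum_k\varepsilon_k.$$

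Let $\mathcal M$ be the class of $f\in C^3(\mathbb R^n)$ with only nondegenerate critical points and with $f(x)\to\infty$ and $\|g(x)\|\to\infty$ as $\|x\|\to\infty$. Such an $f$ has finitely many critical points. If $\sup_k\|g_k\|$ is small enough, then A0–A3 hold, with $\Omega_1$ a union of small balls around them.

An infinite run is *wandering* if $g_k\to0$ but $\{x_k\}$ does not converge. We say that $f$ *admits wandering runs* if, for every $\delta>0$, some pair $(x_0,B_0)$ produces a wandering run in which $\sup_k\|g_k\|<\delta$, the residuals decay geometrically, every $\lambda_k$ equals $1$, and no update is skipped.

A step that satisfies (5) obeys

$$\sigma_2\|s_k\|^2\le(1+\varepsilon_k)\|g_k\|^2.\tag{8}$$

So for $f\in\mathcal M$, the line search (5) alone never produces a wandering run.

## 3 Convergence and nonconvergence results

A long step between two approximate solutions gives a small $y_k$. Then $B_{k+1}$ is nearly singular, and the next step can be long again. The difficulty is to make all these steps land accurately. We use the following form of the Lyapunov–Perron argument for pseudostable manifolds, see [9].

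**Lemma 3.1** *Let $0<\rho<1$. Let $G$ be a $C^1$ map from a neighborhood of $(0,w^*)\in\mathbb R\times\mathbb R^p$ to $\mathbb R^p$, with $G(0,w^*)=w^*$. For every small $\eta>0$ there is a sequence $\{w_j\}_{j\ge0}$ such that*

$$w_j=G(\eta\rho^j,w_{j+1}),\qquad\sup_j\|w_j-w^*\|=O(\eta).$$

**Proof.** Take $w^*=0$ and $L=\partial_wG(0,0)$. Choose $\theta\in(\rho,1)$ so that $\theta L$ has no eigenvalue of modulus one. Let $\Pi_-$ and $\Pi_+$ be its spectral projections for the eigenvalues inside and outside the unit circle. On the space of sequences with norm $\sup_j\theta^{-j}\|h_j\|$, the operator

$$(\mathcal Kh)_j=\sum_{i\ge j}L^{i-j}\Pi_-h_i-\sum_{0\le i<j}L^{i-j}\Pi_+h_i$$

is bounded, where negative powers are taken on the range of $\Pi_+$. It satisfies $(\mathcal Kh)_j-L(\mathcal Kh)_{j+1}=h_j$.

Put $\mathcal N(w)_j=G(\eta\rho^j,w_{j+1})-Lw_{j+1}$. Then $\|\mathcal N(0)\|=O(\eta)$. The Lipschitz constant of $\mathcal N$ on a ball around $0$ tends to zero with $\eta$ and the radius. Hence $\mathcal K\mathcal N$ is a contraction of a small ball. Its fixed point has norm $O(\eta)$ and is the required sequence. $\square$

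Now we describe the limiting iteration. Let $a_k$ be nondegenerate critical points with $a_{k+N}=a_k+b$, where $g(\cdot+b)=g$. Except in Problem 2 below, $b=0$. Let $\rho\in(0,1)$, and let vectors $e_k$ and symmetric matrices $C_k$ satisfy $e_{k+N}=\rho e_k$ and $C_{k+N}=\rho C_k$. Write

$$d_k=a_{k+1}-a_k,\quad J_k=\nabla g(a_k),\quad v_k=J_ke_k,\quad\bar q_k=J_kv_k,\quad\bar y_k=J_k(v_{k+1}-v_k).$$

These data and a symmetric positive semidefinite matrix $S$ form a *model cycle* if the following hold for all $k\ge0$.

**C1** $\bar q_k^Td_k<0<\bar y_k^Td_k$.

**C2** $C_{k+1}d_k+S(e_{k+1}-e_k)=\bar y_k$ and $\displaystyle C_{k+1}=C_k+\frac{\bar q_k\bar q_k^T}{\bar q_k^Td_k}+\frac{\bar y_k\bar y_k^T}{\bar y_k^Td_k}$.

**C3** $Sd_k=0$, the matrix $J_k^2-S$ is nonsingular, and $C_0$ is positive definite on $\ker S$.

The *margin* of the cycle is

$$\Gamma=\inf_{0\le l<k}\frac{\max_j\,(\phi_j(v_l)-\phi_j(v_k))}{\max\{\|v_l\|,\|v_k\|\}}.\tag{9}$$

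It suffices to take $l<N$ in (9). The quotients are then locally equicontinuous in $\rho$ and the nonzero vectors $v_0,\dots,v_{N-1}$, so $\Gamma$ is continuous in these data.

**Lemma 3.2** *Given a model cycle and a small $\eta>0$, there are points $x_k$ and positive definite matrices $B_k$ that satisfy (3), (4) and (7) with $s_k=p_k$, $\lambda_k=1$ and $y_k^Ts_k>0$ for all $k\ge0$. Uniformly in $k$,*

$$x_k=a_k+\eta e_k+O(\eta^2\rho^{k/N}),\qquad g_k=\eta v_k+O(\eta^2\rho^{k/N}).\tag{10}$$

*If $\gamma<\Gamma$ and $\eta$ is small enough, they form a run of Algorithm GNbBFGSf. In that case $f$ admits wandering runs.*

**Proof.** We construct one step backwards. For a scale $\nu$, write

$$x_k=a_k+\nu e,\quad x_{k+1}=a_{k+1}+\nu e',\quad B_k=S+\nu C,\quad B_{k+1}=S+\nu C'.$$

The map

$$\hat g_k(e)=\nu^{-1}g(a_k+\nu e)=\int_0^1\nabla g(a_k+\tau\nu e)\,e\,d\tau$$

is $C^1$ in $(\nu,e)$, also at $\nu=0$. With unit step lengths we have $s_k=s$, $q_k=\nu\hat q$ and $y_k=\nu\hat y$, where

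$$s=d_k+\nu(e'-e),\qquad\hat q=\hat g_k(e+\hat g_k(e))-\hat g_k(e),$$

$$\hat y=\hat g_k\big(e+\hat g_{k+1}(e')-\hat g_k(e)\big)-\hat g_k(e).$$

Since $Sd_k=0$, the secant equation $B_{k+1}s_k=y_k$ becomes

$$C's+S(e'-e)-\hat y=0.\tag{11}$$

At $\nu=0$ we have $\hat q=J_k^2e$ and $\hat y=J_k(J_{k+1}e'-J_ke)$. The model data therefore solve (11), and the derivative of its left side in $e$ is the nonsingular matrix $J_k^2-S$. So (11) locally determines $e$ as a $C^1$ function of $(\nu,e',C')$. Put

$$C=C'-\frac{\hat y\hat y^T}{\hat y^Ts}-\frac{\hat q\hat q^T}{\hat q^Ts}.\tag{12}$$

By C1, $\hat q^Ts<0<\hat y^Ts$ near the model data. For $\nu>0$, equations (11) and (12) give $B_ks_k=-q_k$, and then (12) is the update (3).

We have obtained $C^1$ maps $\Psi_k^\nu:(e',C')\mapsto(e,C)$, periodic in $k$, with $\Psi_k^0(e_{k+1},C_{k+1})=(e_k,C_k)$. Apply Lemma 3.1 to

$$G(\nu,w)=\Psi_0^\nu\circ\dots\circ\Psi_{N-1}^\nu(\rho w),\qquad w^*=(e_0,C_0),$$

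and use the scale $\nu=\eta\rho^j$ for the steps $jN\le k<(j+1)N$. This gives an infinite sequence satisfying (10).

At $k=0$, formula (4) involves $\lambda_{-1}$. For this step we use $\hat q=\lambda_{-1}^{-1}(\hat g_0(e+\lambda_{-1}\hat g_0(e))-\hat g_0(e))$ in (12). It has the same value at $\nu=0$, and the change affects only $B_0$. By C3, the matrix $B_0=S+\eta C_0+O(\eta^2)$ is positive definite for small $\eta$. Since $y_k^Ts_k>0$, so are all $B_k$.

Finally, by (10), replacing each $v_k$ by $g_k$ changes the quotients in (9) by $O(\eta)$, uniformly in $l$ and $k$. If $\gamma<\Gamma$, each $\phi(g_k)$ therefore satisfies (6) against all earlier $\phi(g_l)$, and every unit step is accepted. $\square$

For a cycle through two points the matrices $C_k$ can be eliminated.

**Lemma 3.3** *Let $N=2$ and $b=0$. Let $\Pi$ be the orthogonal projection onto $d_0^\perp$, and let $\chi>0$ be smaller than all eigenvalues of $J_0^2$ and $J_1^2$. Suppose that $e_{k+2}=\rho e_k$ with $\rho\in(0,1)$, and that for all $k$*

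$$\bar q_k^Td_k<0,\qquad(J_{k+1}-J_k)v_{k+1}+J_kv_k+\chi(\rho-1)\Pi e_k=0.\tag{13}$$

*Then these data extend to a model cycle with $S=\chi\Pi$.*

**Proof.** The equation in (13) reads $\bar q_{k+1}-\bar y_k+S(e_{k+2}-e_k)=0$. As $d_{k+1}=-d_k$, it gives $\bar y_k^Td_k=-\bar q_{k+1}^Td_{k+1}>0$. This proves C1. Define

$$C_k=-\sum_{j\ge k}\Big(\frac{\bar q_j\bar q_j^T}{\bar q_j^Td_j}+\frac{\bar y_j\bar y_j^T}{\bar y_j^Td_j}\Big).$$

The series converges geometrically, $C_{k+2}=\rho C_k$, and the second part of C2 holds. The defects $r_k=C_{k+1}d_k+S(e_{k+1}-e_k)-\bar y_k$ tend to zero and satisfy

$$r_k+r_{k+1}=\bar q_{k+1}-\bar y_k+S(e_{k+2}-e_k)=0.$$

Hence they vanish, which is the first part of C2. Now C2 gives $d_0^TC_0d_0=-\bar q_0^Td_0>0$, and C3 follows. $\square$

**Theorem 3.4** *Let $a_0,a_1$ be nondegenerate critical points of $f\in C^3$. Suppose that $K=J_0^{-1}J_1$ has a simple eigenvalue $\kappa<0$, that no other eigenvalue equals $1/\kappa$, and that an eigenvector $v$ for $\kappa$ satisfies $(a_1-a_0)^TJ_0v\ne0$. Put $\tau=1/(1-\kappa)$. If*

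$$\gamma<\min\{\tau,1-\tau\}/\sqrt m,$$

*then $f$ admits wandering runs whose accumulation points are $a_0$ and $a_1$.*

**Proof.** The equations in (13) for $k=0,1$ form a homogeneous linear system for $(v_0,v_1)$, and they imply the equations for all $k$. At $\chi=0$ the determinant of this system is

$$\det\begin{pmatrix}J_0&J_1-J_0\\ \rho(J_0-J_1)&J_1\end{pmatrix}=(\det J_0)^2\prod_{i=1}^n\big(\kappa_i+\rho(1-\kappa_i)^2\big),$$

where $\kappa_i$ are the eigenvalues of $K$. At $\rho=\tau(1-\tau)=-\kappa/(1-\kappa)^2$, the $i$th factor vanishes exactly when $\kappa_i\in\{\kappa,1/\kappa\}$. So this root is simple.

Since $((1-\tau)J_0+\tau J_1)v=0$, a null vector is $(v_0,v_1)=(v,\tau v)$. Choose the sign of $v$ so that $d_0^TJ_0v<0$. Then also $\bar q_1^Td_1=(1-\tau)d_0^TJ_0v<0$. All $v_k$ are positive multiples of $v$, with successive ratios $\tau$ and $1-\tau$. Since $\max_j\phi_j(v)\ge\|v\|/\sqrt m$, we get $\Gamma\ge\min\{\tau,1-\tau\}/\sqrt m>\gamma$.

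A simple real root and its null vector persist continuously for small $\chi>0$, and so do the strict inequalities. Lemmas 3.3 and 3.2 complete the proof. $\square$

Give $\mathcal M$ the topology of uniform convergence of functions and their first two derivatives.

**Corollary 3.5** *For every $f$ in an open dense subset of $\mathcal M$, one of the following holds.*

*(i) $f$ has exactly one critical point, and no run is wandering for any $\gamma$.*

*(ii) $f$ admits wandering runs for all sufficiently small $\gamma$.*

**Proof.** If $f$ has one critical point, then $g_k\to0$ forces convergence to it. Having one critical point is an open condition, and so is the hypothesis of Theorem 3.4. It remains to approximate any $f\in\mathcal M$ with several critical points by functions satisfying that hypothesis.

Let $a_0$ be a global minimizer. Some critical point $a_1$ is not a local minimizer, since otherwise the basins of the gradient flow would partition $\mathbb R^n$ into several nonempty open sets. Then $J_0$ is positive definite and $J_1$ has a negative eigenvalue, so $K$ has a negative eigenvalue.

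Adding small quadratic forms times cutoff functions keeps $a_0,a_1$ critical and moves $(J_0,J_1)$ to any nearby symmetric pair. It suffices to arrange that the eigenvalues of $K$ are distinct, that no two have product one, and that

$$\det\big(J_0d_0,\ K^TJ_0d_0,\ \dots,\ (K^T)^{n-1}J_0d_0\big)\ne0.$$

The last condition ensures that no eigenvector of $K$ is orthogonal to $J_0d_0$. Together the conditions say that a rational function of $(J_0,J_1)$ does not vanish. They hold when $J_0=I$ and $J_1$ has distinct eigenvalues greater than one and no eigenvector orthogonal to $d_0$. Hence they hold on a dense set. $\square$

The next result shows that neither a small margin nor a saddle point is needed.

**Theorem 3.6** *For every $n\ge2$ and $\gamma\in(0,1)$ there is a polynomial $f\in\mathcal M$ that admits wandering runs whose accumulation points are its four global minimizers. Along these runs $\|g_{k+1}\|\le(1-\gamma)\|g_k\|$ for all $k$.*

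**Proof.** First let $n=2$, and fix $0<t<1-\gamma$. Let $R$ be the rotation by $\pi/2$, and let $a_k$ run through the vertices of a square with $d_k=R^k(1,0)^T$. Put

$$C_0=\begin{pmatrix}1&t\\t&t\end{pmatrix},\quad C_k=t^kR^kC_0R^{-k},\quad q=-\begin{pmatrix}1\\t\end{pmatrix},\quad y=t^2\begin{pmatrix}1\\-1\end{pmatrix}.$$

Then $C_0$ is positive definite, $q^Td_0<0<y^Td_0$, and

$$C_1=\begin{pmatrix}t^2&-t^2\\-t^2&t\end{pmatrix}=C_0+\frac{qq^T}{q^Td_0}+\frac{yy^T}{y^Td_0},\qquad C_1d_0=y.$$

The matrix with columns $q$ and $(q+y)/t$ has determinant $t+t^2>0$. Its polar decomposition is therefore $J_0U$, with $J_0$ positive definite and $U$ a rotation. Set

$$J_k=R^kJ_0R^{-k},\qquad v_k=t^kR^kUd_0,\qquad e_k=J_k^{-1}v_k.$$

Since $R$ and $U$ commute, $J_0v_0=q$ and $J_0v_1=q+y$. Thus $\bar q_0=q$ and $\bar y_0=y$. By symmetry, C1–C3 hold with $N=4$, $\rho=t^4$ and $S=0$.

Rotate all the data by $U^{-1}$. Each $v_k$ now lies on a coordinate axis and has norm $t^k$. Hence $\Gamma\ge1-t>\gamma$ for any partition.

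To construct $f$, take a polynomial $f_0$ with value $0$, gradient $0$ and Hessian $J_k$ at each $a_k$. Put

$$f(x)=f_0(x)+\big(\Lambda(1+\|x\|^2)^{\deg f_0}+\ell(x)\big)\prod_{k=0}^3\|x-a_k\|^4,$$

where $\ell$ is affine with coefficients in $[-1,1]$. The added term does not change the data at the $a_k$. The function $f_0$ is positive in punctured neighborhoods of these points. For large $\Lambda$ the added term is nonnegative, and it dominates outside those neighborhoods. So the $a_k$ are the only global minimizers.

The leading form of $f$ is a positive multiple of a power of $\|x\|^2$, so $f$ and $\|g\|$ are coercive. Away from the $a_k$, the map $(x,\ell)\mapsto g(x)$ is a submersion. By the parametric form of Sard's theorem, $f\in\mathcal M$ for almost every $\ell$. Lemma 3.2 now applies, and (10) gives $\|g_{k+1}\|/\|g_k\|=t+O(\eta)$.

For $n>2$, add to $f$ half the sum of squares of the remaining variables. Pad $a_k,e_k,C_k$ with zeros and take $S=\operatorname{diag}(0,0,\frac12,\dots,\frac12)$. $\square$

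As recalled in [10, Section 2], the method of [11] accepts a unit step whenever it reduces $\|g\|$ by a prescribed factor. For any positive factor, Theorem 3.6 with $\gamma$ close to one gives wandering runs of that method too.

In one variable there is a threshold. The value $\gamma=1/2$ used in [10] lies on its unsafe side.

**Theorem 3.7** *Let $n=1$. If $\gamma>1/2$, no $f\in\mathcal M$ has a wandering run. If $\gamma\le1/2$, some $f\in\mathcal M\cap C^\infty$ has a wandering run that starts with $B_0=1$ and satisfies A0–A3.*

**Proof.** Let $\gamma>1/2$ and consider an infinite run with $g_k\to0$. Let $a_k$ be a zero of $g$ nearest to $x_k$, and let $J_k=g'(a_k)$. Then $x_k-a_k\to0$ and

$$q_k=(J_k+o(1))g_k,\qquad y_k=(J_k+o(1))(g_{k+1}-g_k).$$

We distinguish two cases.

(i) Suppose $a_{k+1}=a_k$ for some sufficiently large $k$. Then $B_{k+1}=y_k/s_k=J_k^2+o(1)$, so $s_{k+1}$ is small and $a_{k+2}=a_{k+1}$. By induction the run converges.

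(ii) Suppose $a_{k+1}\ne a_k$ for all large $k$. By (8), all late steps are accepted through the filter. Then $|g_k|\in\mathcal F$ when $x_{k+1}$ is tested, so $|g_{k+1}|<(1-\gamma)|g_k|$ and $|g_{k+1}-g_k|>\gamma|g_k|$. Now $|p_{k+1}|$ equals $|q_{k+1}s_k/y_k|$ if the matrix is updated, and $|q_{k+1}p_k/q_k|$ if it is not. In both cases

$$\frac{|p_{k+1}|}{|J_{k+1}|}\le\Big(\frac{1-\gamma}{\gamma}+o(1)\Big)\frac{|p_k|}{|J_k|}.$$

Thus $p_k\to0$, which is a contradiction.

Now let $\gamma\le1/2$. Choose a smooth $f\in\mathcal M$ with $g(x)=x$ near $a_0=0$ and $g(x)=1-x$ near $a_1=1$. The numbers $v_k=-2^{-k}$ satisfy (13). Take the sequence given by the first assertion of Lemma 3.2.

By (10), the points $x_k$ lie outside $[0,1]$, and the numbers $u_k=-g_k=|x_k-a_k|$ decrease strictly. Hence $|s_k|=1+u_k+u_{k+1}$ decreases strictly. All evaluations of $g$ occur in its two affine pieces. Therefore $B_{k+1}=|y_k/s_k|=|q_{k+1}/s_{k+1}|$ gives

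$$\frac{u_{k+1}}{u_k-u_{k+1}}=\frac{|s_{k+1}|}{|s_k|}<1.$$

So $u_{k+1}<u_k/2$, and (6) holds at every step.

Finally, replace $f$ by $cf$, where $c=B_0^{-1/2}=(|s_0|/u_0)^{1/2}$. The new residuals are $O(\eta^{1/2})$, so for small $\eta$ all evaluations stay in the affine pieces. Then $q_k$ and $y_k$ are multiplied by $c^2$, and the same points are generated with the matrices $c^2B_k$. The first of these equals $1$. Neither (6) nor $\Omega$ is changed. $\square$

Wandering can be excluded by a small change in the filter.

**Theorem 3.8** *In Step 2 use $\psi^+=(\phi(g^+),\|\lambda p_k\|)\in\mathbb R^{m+1}$, and append a zero to the initial entry if there is one. Then for every $f\in\mathcal M$ and $\gamma\in(0,1)$, every infinite run with $g_k\to0$ converges.*

**Proof.** We follow the compactness argument of [8, 10]. Suppose $\psi$ is inserted before $\psi'$. When $\psi'$ is tested, the filter contains an entry that is componentwise $\le\psi$. Hence $\gamma\|\psi'\|<\max_j(\psi_j-\psi_j')$.

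Taking for $\psi$ the first inserted entry shows that the entries are bounded. Taking consecutive terms of a convergent subsequence shows that its limit is zero. So the steps accepted through the filter are either finite in number or tend to zero. With (8) this gives $s_k\to0$. Since $x_k$ approaches a finite set, it converges. $\square$

## 4 Results for explicit problems

**Problem 1.** The Cosine Mixture Problem, [10, Problem 4] with $n=2$:

$$f(x)=x_1^2+x_2^2-0.1\cos(5\pi x_1)-0.1\cos(5\pi x_2).$$

**Theorem 4.1** *This function belongs to $\mathcal M$. For $m=2$ and $\gamma\le1/2$ it admits wandering runs that alternate between two saddle points.*

**Proof.** The components of $g$ are $h(x_1)$ and $h(x_2)$, where $h(x)=2x+\frac\pi2\sin5\pi x$. Put $c=4/(5\pi^2)$ and $\theta=5\pi x$. A double zero of $h$ would satisfy $\sin\theta=-c\theta$ and $\cos\theta=-c$. Then $|\theta|=(c^{-2}-1)^{1/2}\in(12,4\pi)$, where the cosine is positive. This is impossible, so $f\in\mathcal M$.

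At $x=(3\pi+\vartheta)/(5\pi)$, the value of $h$ is positive for $\vartheta=1$ and negative for $\vartheta=\pi/3$. Let $\xi$ be a zero between these two points. Then $\beta=-h'(\xi)\in(10,12)$ and $\alpha=h'(0)>26$. Hence $\tau=\beta/(\alpha+\beta)<1/3$.

Take $a_0=(\xi,0)$ and $a_1=(0,\xi)$, and let $Q$ exchange the two coordinates. Then $J_0=\operatorname{diag}(-\beta,\alpha)$, $J_1=QJ_0Q$ and $d_k=Q^kd_0$, and $\Pi$ commutes with $Q$. For $v_k=t^kQ^kv$ and $\rho=t^2$, conditions (13) reduce to those for $k=0$. At $\chi=0$ the equation is

$$\begin{pmatrix}-\tau&t\\-t&1-\tau\end{pmatrix}v=0.$$

Its determinant has the simple root $t=\sqrt{\tau(1-\tau)}$, with null vector $v=-(\sqrt{1-\tau},\sqrt\tau)^T$. This vector satisfies $d_0^TJ_0v<0$.

For $k\ge1$, the first coordinate of $v_k$ has modulus at most $\tau\sqrt{1-\tau}$. By symmetry,

$$\Gamma\ge(1-\tau)^{3/2}>(2/3)^{3/2}>1/2.$$

The root, the null vector and the strict inequalities persist for small $\chi>0$. Lemmas 3.3 and 3.2 apply. $\square$

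**Problem 2.** The system (2) for

$$f(x)=e^{x_1}\cos x_2-x_1.$$

This example shows that requiring $\Omega_1$ to be convex does not restore convergence. Take $N=1$, $\rho=1/2$ and

$$a_k=(0,2\pi k),\quad e_k=(0,-2^{-k}),\quad C_k=\frac{2^{-k}}{2\pi}\operatorname{diag}(0,1),\quad S=\operatorname{diag}(\tfrac12,0).$$

Here $J_k=\operatorname{diag}(1,-1)$, $\bar q_k=e_k$ and $\bar y_k=-e_{k+1}$. Conditions C1–C3 hold and $\Gamma=1/2$. So for $\gamma<1/2$, Lemma 3.2 gives runs with $g_k\to0$ and $\|x_k\|\to\infty$.

We have $\|g(x)\|=|e^{x_1+ix_2}-1|$, and both singular values of $\nabla g(x)$ equal $e^{x_1}$. For small $\eta$, A0–A3 therefore hold with the strip $\Omega_1=\{|x_1|<1\}$.

**Problem 3.** On $\mathbb R^3=\mathbb C\times\mathbb R$, minimize

$$f(w,z)=V(w)+\tfrac12z^2,\qquad V(w)=|w^6-1|^2.$$

This coercive polynomial has six global minimizers, all nondegenerate. We apply the *classical* BFGS method to it, so that now $p_k=-B_k^{-1}g_k$ and $y_k=g_{k+1}-g_k$.

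**Theorem 4.2** *There are $x_0$ and a positive definite $B_0$ for which the classical BFGS method on Problem 3 has an infinite run with the following properties.*

*(i) Each $x_{k+1}$ is the unique global minimizer of $f$ on the search line.*

*(ii) Each step satisfies the strong Wolfe conditions for all $0<c_1\le0.017$ and $c_1<c_2<1$.*

*(iii) $f(x_k)\to0$ and $g_k\to0$ geometrically, and the accumulation points of $\{x_k\}$ are all six global minimizers.*

**Proof.** The method is invariant under linear changes of variables and positive scalings of the objective, when $B_0$ is transformed accordingly. So we may work with

$$F_\nu(w,z)=V(w)/\nu+z^2/2=f(w,\sqrt\nu\,z)/\nu,\qquad\nu>0.$$

*The limiting sequence.* As in [12], we combine a polygon with a geometrically decaying third coordinate. Let $P=1.3247\ldots$ be the real root of $P^3=P+1$, and put $t=1/P$ and $\omega=e^{i\pi/3}$. Then $1+t=P^2$, $P^5=P^4+1$ and $1-t=t^5$. Define $u\in\mathbb C$ by

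$$\operatorname{Re}(u\omega)=-P^3,\qquad\operatorname{Re}(u\omega^{-1})=-P^4-P^6,$$

and put

$$\bar x_k=(\omega^{k-2},(-t)^k),\qquad\bar g_k=(u\,t^{2k}\omega^k,(-t)^k).$$

The steps are $\bar s_k=(\omega^k,-P^2(-t)^k)$. In this proof $\bar y_k=\bar g_{k+1}-\bar g_k$. We have $\bar g_{k+j}^T\bar s_k=t^{2k}b_j$, where $b_j=t^{2j}\operatorname{Re}(u\omega^j)-P^2(-t)^j$. From $\omega+\omega^{-1}=1$ and $\omega^3=-1$ we find

$$(b_{-2},b_{-1},b_0,b_1,b_2)=(P^5,\,-P^9,\,-P^9,\,0,\,P^2).\tag{14}$$

Three consecutive steps are linearly independent, because $\omega$, $\omega^{-1}$ and $-t$ are distinct. Define $\bar B_k$ by

$$\bar B_k\bar s_{k-1}=\bar y_{k-1},\quad\bar B_k\bar s_k=-P^4\bar g_k,\quad\bar B_k\bar s_{k+1}=-P^4\bar g_{k+1}-P^2\bar g_k.\tag{15}$$

By (14), the matrix of its bilinear form in this basis is

$$t^{2k}P^9\begin{pmatrix}P^2&0&-t\\0&P^4&P^2\\-t&P^2&P^2+1\end{pmatrix}.\tag{16}$$

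This is symmetric. It is positive definite because $P^2-t^4>0$.

We check that $\bar B_{k+1}$ is the BFGS update of $\bar B_k$. By self-similarity it suffices to take $k=0$, where the update is

$$\tilde B=\bar B_0-t^5\bar g_0\bar g_0^T+t^9\bar y_0\bar y_0^T.$$

By (14) and (15), $\tilde B\bar s_0=\bar y_0=\bar B_1\bar s_0$ and $\tilde B\bar s_1=-P^4\bar g_1=\bar B_1\bar s_1$. Both matrices are symmetric, so it remains to compare their quadratic forms at $\bar s_{-1}$. We have $\bar s_{-1}^T\tilde B\bar s_{-1}=P^{11}+t$. The steps obey the recurrence with characteristic polynomial $(X^2-X+1)(X+t)$, which gives $\bar s_{-1}=-t^4\bar s_0+t^4\bar s_1-P\bar s_2$. Hence (16) yields

$$\bar s_{-1}^T\bar B_1\bar s_{-1}=P^7(P^4+P^2-2t-t^4+t^6)=P^7(P^4+t^8)=P^{11}+t.$$

Thus $\tilde B=\bar B_1$.

*The backward step.* Let $\xi_k$ be the local inverse of $\nabla V$ with $\xi_k(0)=\omega^{k-2}$. For a vector $g=(v,z)\in\mathbb C\times\mathbb R$ put $X_k(\nu,g)=(\xi_k(\nu v),z)$. This map is smooth at $\nu=0$. For $\nu>0$ it gives a point where $\nabla F_\nu=g$.

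A *state* at index $k$ is a triple $(g_k,g_{k+1},R_k)$ with $R_k$ symmetric. Given a state, we seek a vector $g_{k-1}$ and a scalar $\mu_{k+1}$ such that

$$g_k^Ts_{k-1}=0,\qquad S_ks_{k-1}=y_{k-1},\tag{17}$$

where

$$s_{k-1}=X_k(\nu,g_k)-X_{k-1}(\nu,g_{k-1}),\qquad S_k=R_k+\mu_{k+1}g_{k+1}g_{k+1}^T.$$

The state at index $k-1$ is then completed by

$$R_{k-1}=S_k-\frac{y_{k-1}y_{k-1}^T}{y_{k-1}^Ts_{k-1}}.\tag{18}$$

At $\nu=0$ the limiting sequence satisfies these relations, with $\bar\mu_k=t^{5-2k}$ and $\bar S_k=\bar B_k-\bar\mu_k\bar g_k\bar g_k^T$.

Write $g_k=(v_k,z_k)$. At $\nu=0$, the step $s_{k-1}$ does not depend on $v_{k-1}$. Order the unknowns as $z_{k-1},\mu_{k+1},v_{k-1}$. Order the equations (17) as the scalar equation, the last component of the vector equation, and its first two components. The Jacobian is then block triangular, with diagonal blocks

$$-z_k,\qquad z_{k+1}\,g_{k+1}^Ts_{k-1},\qquad I_2.$$

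These are nonsingular on the limiting sequence, since $b_2\ne0$. So the backward step is locally a smooth function of $\nu$ and the state.

Let $D(w,z)=(\omega w,-tz)$, so that $F_\nu\circ D=t^2F_{t^2\nu}$. Let $T$ act on states by $g\mapsto t^2D^{-T}g$ and $R\mapsto t^2D^{-T}RD^{-1}$. Then $T$ shifts the limiting sequence by one index. Moreover, the step $k+1\to k$ with parameter $\eta$ is conjugate under $T^k$ to the step $1\to0$ with parameter $\eta t^{2k}$.

Apply Lemma 3.1 with $\rho=t^2$, taking for $G(\nu,\cdot)$ the map $T$ followed by the step $1\to0$. If $\{w_k\}$ is the resulting sequence, the states $T^kw_k$ satisfy (17) and (18) for $F_\eta$ and all $k\ge1$. After normalization by $T^{-k}$, they are within $O(\eta)$ of the limiting state.

*The run.* For $k\ge2$ put $x_k=X_k(\eta,g_k)$ and $B_k=S_k+\mu_kg_kg_k^T$. Relations (17) and (18) at index $k+1$ give $R_ks_k=0$ and $S_ks_k=0$. Hence

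$$B_ks_k=-\lambda_kg_k,\qquad\lambda_k=-\mu_kg_k^Ts_k=P^4+O(\eta)>0.$$

The BFGS update of $B_k$ is therefore $S_k+y_ky_k^T/(y_k^Ts_k)$, which equals $B_{k+1}$ by (18). The matrix $B_2$ is close to $\bar B_2$, and $y_k^Ts_k>0$, so all $B_k$ are positive definite. We start the run at index $2$. Property (iii) follows from

$$x_k=\big(\omega^{k-2}+O(\eta t^{2k}),\ (-t)^k(1+O(\eta))\big).$$

To prove (i), put $\nu=\eta t^{2k}$ and $D^{-k}(x_k+\tau s_k)=(w(\tau),z(\tau))$. Consider

$$\Phi(\tau)=t^{-2k}F_\eta(x_k+\tau s_k)=V(w(\tau))/\nu+z(\tau)^2/2.$$

Uniformly in $k$, we have $z(0)=1+O(\eta)$ and $z(1)=-t+O(\eta)$. The points $w(0)$ and $w(1)$ are within $O(\nu)$ of two adjacent sixth roots of unity. In particular $\Phi(0)=\frac12+O(\eta)$ and $\Phi(1)=\frac12t^2+O(\eta)$.

Suppose $\Phi(\tau)\le\Phi(1)$. Then $V(w(\tau))=O(\nu)$, so $w(\tau)$ is within $O(\sqrt\nu)$ of a root. No three roots are collinear, so $\tau=O(\sqrt\nu)$ or $\tau=1+O(\sqrt\nu)$. In the first case $\Phi(\tau)\ge\frac12-O(\sqrt\eta)>\Phi(1)$, a contradiction. In the second case $\tau$ lies in an interval around $1$ on which $\Phi$ is strictly convex. Since $\Phi'(1)=0$ by (17), we get $\tau=1$.

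Finally, $g_{k+1}^Ts_k=0$, and the ratio in the Armijo condition is

$$\frac{\Phi(1)-\Phi(0)}{\Phi'(0)}=\frac{1-t^2}{2P^9}+O(\eta)=\frac{t^{12}}2+O(\eta).$$

As $t^{12}/2=0.0171\ldots$, property (ii) holds for small $\eta$. $\square$

By Dixon's theorem [7], the members of the Broyden class generate identical points under exact line search when their updates are well defined. So the DFP method, started from the same data, produces the iterates of Theorem 4.2 as well.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions,* SIAM J. Optim., Vol. 16 (2005), pp.531-547

[2] D. P. Bertsekas, *Nonlinear programming,* 2nd edition, Athena Scientific, Belmont (1999)

[3] J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization,* Math. Program., Vol. 195 (2022), pp.553-603

[4] Y.-H. Dai, *Convergence properties of the BFGS algorithm,* SIAM J. Optim., Vol. 13 (2002), pp.693-701

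[5] Y.-H. Dai, *A perfect example for the BFGS method,* Math. Program., Vol. 138 (2013), pp.501-530

[6] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants,* arXiv:2609.09686 (2026)

[7] L. C. W. Dixon, *Quasi-Newton algorithms generate identical points,* Math. Program., Vol. 2 (1972), pp.383-387

[8] N. I. M. Gould, S. Leyffer, Ph. L. Toint, *A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares,* SIAM J. Optim., Vol. 15 (2004), pp.17-38

[9] M. C. Irwin, *A new proof of the pseudostable manifold theorem,* J. London Math. Soc., Vol. 21 (1980), pp.557-566

[10] N. Krejić, Z. Lužanin, I. Stojkovska, *Gauss-Newton-based BFGS method with filter for unconstrained minimization,* manuscript dated June 9, 2008

[11] D. Li, M. Fukushima, *A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations,* SIAM J. Numer. Anal., Vol. 37 (1999), pp.152-172

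[12] W. F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions,* Math. Program., Vol. 99 (2004), pp.49-61

[13] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods,* Math. Program., Vol. 147 (2014), pp.253-276

[14] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method,* Lecture Notes in Mathematics 1066, Springer, Berlin (1984), pp.122-141
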